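# Certifying Smooth Empirical Transport Can Cost as Much as Sending the Field

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-party communication needed to certify the Wasserstein-1 cost between samples in $[0,1]^d$ to additive error $\varepsilon$, when an optimal matching is induced by a map with bounded second derivatives. Mai et al. (2026) encode such a map with $\widetilde O(\varepsilon^{-d/2})$ bits. They also prove a lower bound of $\Omega(\varepsilon^{-2d/(d+4)})$, whose exponent is below $2$ in every dimension. For every fixed $d\ge4$, we raise this lower bound to $\varepsilon^{-(d-1)/2+o(1)}$, for randomized protocols with any number of rounds.

For $d\ge 4$ and $0<a\le(d-1)/2$, we also determine the exact exponent on maps whose adaptive local-affine code has at most $\varepsilon^{-a}$ leaves: certification costs $\varepsilon^{-a\pm o(1)}$ bits. The matching upper bound is randomized and needs no margin or residual-sparsity assumption. Our hard maps are close to a coordinate projection. They can be taken to be diffeomorphisms, but their inverses are not uniformly Lipschitz.

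## 1 Introduction

### 1.1 Motivation

Alice holds $x_1,\dots,x_n\in[0,1]^d$ and Bob holds $y_1,\dots,y_n\in[0,1]^d$, with empirical measures $\mu$ and $\nu$. They want to approximate
$$
W_1(\mu,\nu)=\min_\sigma\frac1n\sum_i|x_i-y_{\sigma(i)}|,
$$
where $|\cdot|$ is the Euclidean norm.

When an optimal matching comes from a smooth map, Mai et al. (2026) propose communicating an approximation of that map, called a field code. For a $C^2$ map the code has $O(\varepsilon^{-d/2})$ affine pieces. Their protocol then exchanges residual cell counts, which may cost about $\varepsilon^{-d}$ further bits.

Their lower bound is much smaller. In their hard instances the optimal matching is public, so the cost is an average that can be sampled with $\widetilde O(\varepsilon^{-2})$ bits. This leaves open whether smoothness makes a scalar certificate far cheaper than a field. We show that in the worst case it does not.

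### 1.2 Research Questions

We consider three questions. RQ1 asks whether a randomized certificate needs the residual counts. RQ2 asks whether the communication exponent must grow with the dimension under the smoothness promise. RQ3 asks whether the size of the adaptive field code is the right measure of this communication.

### 1.3 Contributions and Evidence

Theorem 1 answers RQ1 by removing the residual term with standard sketching tools. Theorem 3, the main result, answers RQ2. It realizes the hard flow networks of Proposition 2 as empirical instances whose exact optimal matchings are smooth. Corollary 4 answers RQ3 in the range shown below. The entries are exponents of $1/\varepsilon$.

| Bound | Mai et al. | This paper |
|---|---|---|
| $C^2$ maps, lower | $2d/(d+4)$ | $(d-1)/2$, for $d\ge4$ |
| $C^2$ maps, upper | $d$, or $d/2$ with sparse residuals | $d/2$, randomized |
| At most $\varepsilon^{-a}$ leaves | $a$ for the field, plus residuals | exactly $a$, for $d\ge4$ and $a\le(d-1)/2$ |

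At $d=5$, the largest dimension in their experiments, the lower exponent rises from $10/9$ to $2$.

## 2 Related Work

The model and the local-affine code are due to Mai et al. (2026), and we know of no stronger earlier lower bound for their smooth class. Sketches for transport without a smoothness promise appear in Charikar (2002), Indyk and Thaper (2003) and Andoni et al. (2009). Andoni, Naor and Neiman (2016) use points placed densely along curves to prove sketching lower bounds for quadratic cost. Our wires are related to theirs, but must also keep the optimal map smooth at junctions.

The closest antecedents of our network bound are the matching query bounds of Behnezhad, Roghani and Rubinstein (2023, 2024), extended to general-metric transport by Azarmehr et al. (2025). We borrow their ideas of hiding rare informative edges, disrupting long walks, and recursing to get past cycle discovery. We need a different construction because our network is public and must fit in fixed dimension. We also use circuit simulation by flows (Goldschlager et al., 1982), cut representations of cubic terms (Kolmogorov and Zabih, 2004), long paths in locally sparse graphs (Arora et al., 2006), and the lifting theorem of Chattopadhyay et al. (2021).

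## 3 Problem Formulation and Assumptions

### 3.1 Certified Communication

Protocols use public randomness, and their cost is the worst-case number of bits exchanged.

**Definition 1.** An *$\varepsilon$-estimator* gives Alice a number $U$ with $|U-W_1(\mu,\nu)|\le\varepsilon$ with probability at least $2/3$. An *$\varepsilon$-certificate* satisfies $W_1\le U\le W_1+\varepsilon$ with that probability.

Mai et al. define cost-evaluable, cost-certified and value-certified output. Each yields an $\varepsilon$-certificate by their Lemma 1, so a lower bound for estimators applies to all three.

Conversely, an $\varepsilon$-certificate together with independent sampling is a value-certified sampler under their Definition 2. That definition requires exact marginals but does not bound the sampler's own cost.

### 3.2 Standing Assumptions

The dimension $d$ and the curvature bound $H>0$ are fixed.

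**Assumption 1 (Smooth realization).** Some optimal permutation $\sigma$ satisfies $y_{\sigma(i)}=T(x_i)$ for a $C^2$ map $T:[0,1]^d\to[0,1]^d$ with $\|D^2T\|_\infty\le H$.

Following Mai et al., let $K_\tau(T)$ be the least number of leaves in a dyadic partition whose leaves $Q$ all satisfy $\operatorname{Lip}(DT;Q)\operatorname{diam}(Q)^2\le8\tau$. On such a leaf, the Taylor chart at the center has error at most $\tau$.

**Assumption 2 (Leaf budget).** The same map satisfies $K_\varepsilon(T)\le K$.

Write $\mathcal S$ for the instances satisfying Assumption 1, and $\mathcal S_\varepsilon(K)$ for those satisfying both. A uniform grid gives $\mathcal S=\mathcal S_\varepsilon(K)$ for some $K=O(\varepsilon^{-d/2})$. Neither party is given $T$.

## 4 Theoretical Results

We state the upper bound first, then the lower bounds. All proofs are in Appendix A.

### 4.1 Certification Without Residual Lists

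**Theorem 1.** For $d\ge1$, $K\ge1$ and $0<\varepsilon<1/2$, the class $\mathcal S_\varepsilon(K)$ has an $\varepsilon$-certificate that uses one message of $O(K\log^{1+d/2}(1/\varepsilon))$ bits, independently of $n$.

Bob sends a sketch of $\nu$, and Alice tests every field code against it.

### 4.2 Hard Cut Networks

**Proposition 2.** Fix an integer $D\ge5$. For all large $N$ there are an undirected network with terminals $\mathsf 0,\mathsf 1$ and a number $G>0$ with the following properties. The constants in $N^{O(1)}$ do not depend on $D$.

1. The network is a union of *pieces* indexed by a complete $k$-ary tree of depth $D$, where $k\le N^{1+5/D}$. Leaves have level $0$ and the root has level $D$. Pieces of one level are isomorphic and have $N^{O(1)}$ nodes and edges.
2. Every piece contains $\mathsf 0$ and $\mathsf 1$. Each non-root piece shares one further node with its parent. No other nodes are shared.
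3. Each capacity $c_e$ is an integer known to at least one party, with a public bound $\bar c_e$. The sum $\sum_e c_e$ is independent of the inputs, and $\sum_e\bar c_e\le N^{O(1)}G$.
4. Alice controls an extra *probe bit*. On promised inputs, switching it from $0$ to $1$ changes the minimum $\mathsf 0$–$\mathsf 1$ cut by $G$ or by $-G$. Determining the sign with probability $2/3$ requires $\Omega(N^{D-1})$ bits.

For large $D$, the communication is nearly linear in the size of the network, while the gap is only a small power of that size below the total capacity. The tree structure lets us draw the network with mostly short edges.

### 4.3 The Certified Lower Bound

**Theorem 3.** Fix $d\ge4$, $H>0$, $0<a\le(d-1)/2$ and $\delta>0$. For every sufficiently small $\varepsilon$ there is an $n\le\operatorname{poly}(1/\varepsilon)$ such that every $\varepsilon$-estimator for the $n$-point instances of $\mathcal S_\varepsilon(\varepsilon^{-a})$ uses at least $\varepsilon^{-a+\delta}$ bits.

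This remains true when each sample has distinct points and $T$ is the restriction of a $C^\infty$ diffeomorphism of $\mathbb R^d$, with no bound imposed on its inverse.

We draw the network in a hyperplane. Bob places targets along its segments, and Alice places sources on curves slightly above them. A flow of $s$ units along a segment corresponds to shifting the matching by $s$ places, which is a smooth operation.

The difficulty is at junctions, where segments with unrelated shifts meet. We let the target segments meet, but bring the source curves in at different heights. All the shifts can then be interpolated by a small $C^2$ perturbation of vertical projection.

### 4.4 Tightness

**Corollary 4.** Let $d\ge4$. For $0<a\le(d-1)/2$, the communication complexity of value-certified output on $\mathcal S_\varepsilon(\varepsilon^{-a})$ is $\varepsilon^{-a\pm o(1)}$. On $\mathcal S$ it lies between $\varepsilon^{-(d-1)/2+o(1)}$ and $\widetilde O(\varepsilon^{-d/2})$.

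This follows directly from Theorems 1 and 3. In the stated range, no protocol improves polynomially on the adaptive field-bit rate of Mai et al. Their spline exponent $d/2$ can be improved by at most $1/2$.

They conjecture that the exponent $2d/(d+4)$ is attainable on "localized smooth families", without defining that term. If it means a leaf count polynomially below the uniform-grid count, Corollary 4 refutes the conjecture: take $2d/(d+4)<a\le(d-1)/2$. The corollary does not address a reading restricted to perturbations of the identity.

## 5 Discussion & Conclusion

For $d\ge4$, bounded curvature does not remove the dependence on dimension from the cost of certifying $W_1$. Up to $\varepsilon^{-(d-1)/2}$ leaves, the certificate and the adaptive field have the same worst-case exponent.

Our construction spends one coordinate on separating junctions and needs three more to route the network. It therefore leaves open the last $1/2$ in the exponent and the dimensions $d\le3$. The junctions also need a nearly singular Jacobian, so uniformly bi-Lipschitz maps may be easier. We make no claim about samplers that output no certificate.

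## A Full Proofs

### A.1 Proof of Theorem 1

Put $J=\lceil\log_2(8\sqrt d/\varepsilon)\rceil$ and $\tau=\varepsilon/(320d(J+1))$. Subdividing leaves gives $K_{\tau/2}(T)=O(KJ^{d/2})$. The chart coefficients are bounded in terms of $d$ and $H$. Round them to $O(J)$ bits and project the chart values onto the cube. This gives a public family $\mathcal F$ of maps with $\log|\mathcal F|=O(KJ^{1+d/2})$, one of which, $F_0$, is uniformly within $\tau$ of $T$.

Shift the dyadic grids by a public uniform vector. For a measure $\alpha$, let $\Phi\alpha$ list the numbers $2\sqrt d\,2^{-j}\alpha(Q)$ over cells $Q$ of side $2^{-j}$, for $0\le j\le J$. Then
$$
W_1(\alpha,\alpha')\le\|\Phi\alpha-\Phi\alpha'\|_1+\varepsilon/8,\qquad
\mathbb E\|\Phi\alpha-\Phi\alpha'\|_1\le4d(J+1)W_1(\alpha,\alpha').
$$
The first bound follows by matching mass from the finest cells upward. The second holds because level $j$ separates points at distance $r$ with probability at most $\sqrt d\,2^jr$.

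A public-coin sketch of $O(\log(1/\gamma))$ bits distinguishes $\ell_1$ distance at most $r$ from distance at least $2r$, with error $\gamma$ (Kushilevitz et al., 2000). Bob sends this sketch of $\Phi\nu$, with $r=\varepsilon/8$ and $\gamma=1/(10|\mathcal F|)$. Alice tests $\Phi(F_\#\mu)$ for every $F\in\mathcal F$.

With probability at least $0.8$, she accepts $F_0$, and every accepted $F$ has $W_1(F_\#\mu,\nu)\le3\varepsilon/8$. She outputs
$$
U=\min_{F\text{ accepted}}\int|F(x)-x|\,d\mu+3\varepsilon/8.
$$
The triangle inequality gives $U\ge W_1$, and the choice $F=F_0$ gives $U\le W_1+\varepsilon$. ∎

### A.2 Proof of Proposition 2

Put $\Lambda=\lceil\log_2N\rceil$ and $\ell=\lceil\sqrt\Lambda\rceil$. *Negligible* means $N^{-\omega(1)}$. We construct a random encoding of a bit that a minimum cut can decode but a query algorithm cannot.

#### A.2.1 Decoders and simulators

A *cut energy* is a function $E(x)=\sum c_{vv'}|x_v-x_{v'}|+\text{const}$ of Boolean variables, with $c_{vv'}\ge0$, $x_{\mathsf 0}=0$ and $x_{\mathsf 1}=1$. Edges to the terminals represent all linear terms. The identities
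$$
-2xy=|x-y|-x-y,\qquad -xyz=\min_{g\in\{0,1\}}g(2-x-y-z)
$$
represent negative quadratic and cubic monomials, the latter with an auxiliary node.

Say that $E$ *decodes $w$ to $z$ with gain $g$ and loss $A$* if some assignment $x^*$ equals $w$ on the input nodes, equals $z$ on the output nodes, and satisfies
$$
E(x)-E(x^*)\ge g\|x_{\rm out}-z\|_1-A\|x_{\rm in}-w\|_1\quad\text{for all }x.\tag{1}
$$
The gain is $1$ unless stated. Suppose the outputs of $E_2$ are inputs of $E_1$, with losses $A_1,A_2\ge1$. Adding the inequalities shows that $E_1+A_1E_2$ has loss $A_1A_2$.

For $o=\bigvee_i y_i$, use $E=o+2(1-o)\sum_i y_i$. If $W$ is the set of inputs with $y_i^*=1$, then
$$
E(x)-E(x^*)\ge|o-o^*|-\frac2{|W|}\sum_{i\in W}|y_i-y_i^*|,\tag{2}
$$
with the last term omitted when $W$ is empty. Indeed, the left side is at least $o$ when $W$ is empty. Otherwise it equals $(1-o)(2\sum_i y_i-1)$, and the sum is at least the average over $W$. Exchanging $0$ and $1$ gives an AND gate. Hence a monotone formula of depth $r$ has loss $2^r$.

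A *simulator* for a random encoding of $z$ answers adaptive queries to the encoding with exactly the correct distribution, reading bits of $z$ as needed. Simulators compose. Since they are exact, we may analyze one at a time, conditioning on its input string and treating the rest of the experiment as the querying algorithm.

#### A.2.2 One encoding stage

**Lemma 5.** For $N\le n'\le N^2$, there is a random encoding of $z\in\{0,1\}^{n'}$ into $2n'$ *key bits* and at most $4\Lambda^4n'$ *mask bits*. For every $z$, each of the following holds except with negligible probability.

(a) A fixed cut energy decodes the encoding, with loss bounded by an absolute constant.

(b) For any given algorithm making at most $q\le N^{1-1/D}$ mask queries and at most $r$ key queries, where $r\ge\max(N^{1/D},2^{-\ell}q)$, the simulator reads at most $r/\Lambda$ bits of $z$.

*Proof.* **The graph.** Fix a bipartite graph with $n'$ *gates* and $n'$ *variables* such that:

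- all degrees lie in $[\Lambda^4/2,2\Lambda^4]$;
- there are at most $N^{o(1)}$ cycles shorter than $4\ell$;
- every subgraph on $v\le2N^{1-1/D}$ vertices has at most $(1+1/(12\ell))v$ edges.

A random graph with edge probability $\Lambda^4/n'$ has these properties with probability tending to one. The first follows from Chernoff's bound. The second follows from Markov's inequality, since the expected count is $\Lambda^{O(\ell)}$. The third fails with probability at most
$$
\sum_{1\le v\le 2N^{1-1/D}}\big[54\Lambda^8(v/n')^{1/(12\ell)}\big]^v=o(1).
$$

**The encoding.** Make the following independent choices. Each variable is *live* with probability $1/32$. Each edge $e$ is *special*, written $\xi_e=1$, with probability $\Lambda^{-2}$. Each gate $g$ and variable $v$ receive uniform labels $\alpha_g,\gamma_v\in\mathbb F_2$. For $e=(g,v)$, set
$$
m_e=\alpha_g+\gamma_v+z_g\xi_e\quad\text{if }v\text{ is live},
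$$
and let $m_e$ be a fresh uniform bit otherwise. For $c\in\mathbb F_2$, the mask bits are $m_{e,c}=\mathbf 1[m_e=c]$ and the key bits are $y_{v,c}=\mathbf 1[v\text{ live},\gamma_v=c]$.

**Decoding.** Except with negligible probability, every gate has $\Omega(\Lambda^2)$ special and $\Omega(\Lambda^4)$ ordinary edges to live variables, and every variable has $O(\Lambda^2)$ special edges. Then
$$
z_g=o_{g,0}\wedge o_{g,1},\qquad o_{g,i}=\bigvee_{e=(g,v)}y_{v,m_e+i}.
$$
For $o_{g,i}$ use the cut energy
$$
o_{g,i}+2\sum_{e=(g,v)}\sum_{c}\big[y_{v,c}(1-m_{e,i+c+1})-y_{v,c}\,m_{e,i+c}\,o_{g,i}\big].
$$
When the mask nodes have their intended values, this is the OR energy. Give these energies weight $2$ and add the AND gates.

Changing one mask node changes the total by at most $16$. In (2), a true key bit has coefficient $O(\Lambda^{-2})$ for each incident special edge and $O(\Lambda^{-4})$ for each ordinary edge. Its total coefficient is $O(1)$, which proves (a).

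**Simulation.** Let a query reveal both bits of its pair, and assume that no query is repeated. Add a root with label $0$ on the gate side. Regard a key query at $v$ as a query to an ordinary edge from $v$ to the root. Call an edge live if its variable is live. The *core* is the set of queried live edges that lie on cycles of queried live edges. Write $Z$ for its final size.

The simulator samples the live set, which lets it answer all queries at non-live variables. Label sums on a forest are independent and uniform, so a live edge that closes no live cycle receives a uniform answer. If an edge closes a live cycle, the simulator samples the marks $\xi_e$ not yet sampled on that cycle. It then reads $z_g$ for the cycle's special edges and returns the forced value.

This simulation is exact. Marks are sampled only for core edges, and each is independent of the past. It therefore suffices to prove
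$$
\mathbb E\,2^Z\le2^{O(r)}.\tag{3}
$$
Indeed, (3) gives $Z=O(r)$ except with probability $2^{-r}$. The first $O(r)$ marks contain more than $r/\Lambda$ ones with negligible probability.

**Removing adaptivity.** Fix the algorithm's coins. Consider a transcript with $q'$ mask queries and $r'$ key queries. Given the live set, its probability is at most $2^{Z-q'}$, because all but at most $Z$ mask answers are uniform. Mask queries have two possible answers and key queries have three, so $\sum2^{-q'}3^{-r'}\le1$ over transcripts. Consequently
$$
\mathbb E\,2^Z\le3^r\max_F\mathbb E\,4^{Z(F)}.
$$
Here $F$ ranges over fixed sets of at most $q$ mask edges and $r$ root edges, and only the live set is random.

**A fixed query set.** The 2-core of a graph is its largest subgraph of minimum degree at least two. It splits into *threads*, the maximal paths whose interior vertices have degree two. A component that is a cycle counts as one thread. Any other component, with $v$ vertices and $e$ edges, has at most $3(e-v)$ threads. Thus a graph of cycle rank $c$ has at most $3c$ threads.

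Remove from $F$ the root edges and one edge of each short cycle. If a cycle remains, local sparsity gives a thread of at least $4\ell$ edges, hence with at least $\ell$ interior variables. Delete that thread's edges and repeat until a forest remains. This lists at most $q$ threads with disjoint interiors.

Now generate liveness by two independent tests, passed with probabilities $1/2$ and $1/16$. Delete the variables that fail the first test. Restoring the listed threads in reverse order shows that what remains of $F$ has cycle rank
$$
c\le r+N^{o(1)}+Y,
$$
where $Y$ counts the listed threads whose interior variables all pass. These events are independent, and each has probability at most $2^{-\ell}$.

The final core is a union of threads of this remaining graph. A thread with $s$ edges has at least $(s-2)/2$ interior variables. Averaging over the second test, it contributes a factor of at most $1+4^s16^{-(s-2)/2}=17$. Therefore
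$$
\mathbb E\,4^{Z(F)}\le\mathbb E\,17^{3c}\le17^{3(r+N^{o(1)})}(1+17^32^{-\ell})^q=2^{O(r)}.
$$
This proves (3). ∎

#### A.2.3 Amplification

**Lemma 6.** There is a random encoding of one bit into $k\le N^{1+5/D}$ bits for which each of the following holds except with negligible probability.

(a) A fixed cut energy, of size and total capacity $N^{O(1)}$, decodes it with gain $N$ and integer loss $A\le N^{5/D}$.

(b) For any given algorithm, the simulator answers the first $N^{1-1/D}$ queries without reading the bit.

*Proof.* Start with $N$ copies of the bit. Identifying their output nodes gives gain $N$.

Next replace each bit $z$ by $(u,\neg u,u\oplus z,\neg(u\oplus z))$, with a fresh uniform $u$. A depth-two formula decodes this with loss $4$. The simulator reads $z$ only after both shares are queried, so it halves the number of queries. Repeat this step $\lceil2\Lambda/D\rceil$ times. Length and loss grow by $O(N^{4/D})$, and fewer than $N^{2/D}$ queries now cause no reading of the original bit.

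Put $t=\lceil\log_2\Lambda\rceil$. A *round* applies Lemma 5 to the whole current string, then to the resulting key bits, and so on for $t$ stages. All masks are retained. A round multiplies length by $O(2^t\Lambda^4)$ and loss by $O(1)^t$. Both factors are $\Lambda^{O(1)}$.

Suppose the output of a round receives at most $q$ queries, where $\Lambda^tN^{1/D}\le q\le N^{1-1/D}$. Apply Lemma 5(b) to the stages in reverse order, with $r=q,q/\Lambda,\dots$. This is permitted because $\Lambda^t\le2^\ell$. The input of the round receives at most $q/\Lambda^t$ queries.

Use $R$ rounds, where $R$ is maximal subject to $N^{1-1/D}\Lambda^{-tR}\ge N^{1/D}$. The remaining query budget is below $\Lambda^tN^{1/D}<N^{2/D}$. The rounds multiply length and loss by $\Lambda^{O(R)}=N^{O(1/t)}=N^{o(1)}$. In particular, all strings to which Lemma 5 is applied have length in $[N,N^2]$. ∎

#### A.2.4 The network

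Apply Lemma 6 recursively to each encoded bit, to depth $D$. For $1\le j\le D$, scale each of the $k^{D-j}$ level-$j$ decoders by $N^{j-1}A^{D-j}$. The inequalities (1) telescope, giving gain $G=N^D$ and loss $A^D$.

Define a partial function by $F(w)=b$ when this energy decodes $w$ to $b$. Inequality (1) makes $b$ unique. By a union bound, a random encoding of $b$ lies in $F^{-1}(b)$ except with negligible probability.

Also except with negligible probability, no simulator reads its bit before receiving more than $N^{1-1/D}$ queries. The query count then falls by this factor at each level. With fewer than $N^{D-1}$ queries, the root bit is never read. So $F$ has randomized query complexity $\Omega(N^{D-1})$ at any fixed error below $1/2$.

We use the following case of Theorem 1.2 of Chattopadhyay et al. (2021). There is an absolute constant $c$ such that, for any partial function $F$ on $m$ bits and inner product modulo two on $b\ge c\log m$ bits,
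$$
R^{\rm cc}_{1/3}(F\circ\mathrm{IP}_b^m)=\Omega\big(b\,(R^{\rm dt}_{1/3+2^{-b/16}}(F)-O(1))\big).
$$
Here $R^{\rm cc}$ and $R^{\rm dt}$ are randomized communication and query complexity at the indicated error.

Take $b=O(D\log N)$. Inner product has a monotone formula of depth $O(\log b)$ in the parties' literals. These formulas, scaled by $A^D$, form level $0$. Let $A'$ be their loss.

Join each literal node of intended value $w$ to $\mathsf 1$ with capacity $A'w$, and to $\mathsf 0$ with capacity $A'(1-w)$. This adds $A'|x-w|$ to the energy and cancels the negative term in (1). Attach the probe bit to the root output in the same way, with weight $G$.

By (1), $x^*$ is a minimizer for either value of the probe. The minimum is larger by exactly $G$ when the probe differs from the value of $F\circ\mathrm{IP}$.

The variable capacities come in pairs of constant sum. Each level has total capacity $N^{D+O(1)}$, because $(kA)^D\le N^{D+10}$. Doubling all capacities and $G$ makes them integers. ∎

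### A.3 Proof of Theorem 3

Throughout this proof, constants in exponents of $N$ depend only on $d$. Fix a large $D$ and put
$$
N=\lfloor\varepsilon^{-a/(D+C)}\rfloor,
$$
where $C=C(d)$ is chosen in A.3.6. Take the network of Proposition 2. Add an edge between $\mathsf 1$ and $\mathsf 0$ in the root piece, called the *bypass*. Minimum cuts always refer to the network without it.

#### A.3.1 Drawing the network

We draw in the hyperplane $x_d=1/2$. Let $\pi$ be the projection onto it, and call $z(x)=x_d-1/2$ the height. Put $B=4\lceil k^{1/(d-1)}\rceil$ and $\lambda_j=B^j\lambda_0$, with $\lambda_0$ fixed below.

**Lemma 7.** The network can be drawn in a cube of side $N^{O(1)}\lambda_D$ using axis-parallel segments, called *wires*, whose endpoints are called *hubs*, so that:

1. A level-$j$ piece uses $N^{O(1)}$ wires, all edges of a lattice of spacing $2\lambda_j$.
2. Nodes become disjoint trees. Edges become disjoint paths of at least four wires, meeting the trees only at their ends.
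3. A piece and its descendants lie in a box, which meets the rest of the drawing at one hub for each shared node.
4. Wires that share a hub form an angle of at least $90^\circ$, and their levels differ by at most one. Other pairs, of levels $i\le j$, are at distance at least $2\lambda_j/B$.

*Proof.* Choose large integers $P,U=N^{O(1)}$. Give each piece a box of side $BUP$ in its own lattice, divided into $B^{d-1}$ blocks. Place its children in interior blocks at least one block apart. Divide the remaining space into tiles of side $P$.

Number the nodes of the piece by distinct multiples of four in $(0,P)$. For node $i$, join the points with local coordinates $(i,\dots,i)$ in all pairs of face-adjacent tiles. The resulting set is connected. All but at most one coordinate of each of its points equal $i$ modulo $P$. Since $d-1\ge3$, different nodes receive disjoint sets.

Give each edge $\{i,i'\}$ a private tile, away from other chosen tiles and from the boundaries of the boxes. Go from $(i',i,\dots,i)$ to $(i',\dots,i',i)$, changing the middle coordinates one at a time. Only the ends of this path lie in node sets.

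Assign the three nodes shared with a child to three corners of the child's box. Connect each corner to its node set inside the child, using the corner tile. Do the same inside the parent, using the diagonally opposite tile. In both cases change the coordinates to the node's number one at a time, which avoids all other node sets. Finally take a spanning tree for each node.

Disjoint edges of one lattice are at least one spacing apart. A parent wire is either at least one parent spacing from a child's box, or points away from it at a corner. That corner is at least one child spacing from every wire in the box that does not contain it. Boxes of siblings are a block apart. This proves the last property. ∎

**Parameters.** Let $\bar c_j$ be the sum of the bounds $\bar c_e$ over a level-$j$ piece and its descendants. Give each level-$j$ wire the *rating* $M=N^{C_0}\bar c_j$, where the integer $C_0$ is chosen so that $N^{C_0-1}$ exceeds the number of edges in any piece. The sum of all ratings is $\sum M\le N^{O(1)}G$.

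Choose $\beta=N^{-C_1}$, with $C_1=C_1(d)$ an integer so large that $\beta$ times each of the following tends to zero: $B^2$, $N^{C_0}$, $\sum M/G$, and the number of wires in a piece. Multiply all capacities, their bounds, the ratings and $G$ by $1/\beta$. This preserves these ratios and ensures $\beta M\ge1$. Set
$$
\lambda_0=3\beta^{-5}\sqrt\varepsilon,\qquad L=\beta^2\lambda_0,\qquad\rho=\beta^7\lambda_0.
$$
We check in A.3.6 that the drawing has diameter $o(1)$. Place it at the center of the cube.

Call the first and third wires of each edge path *resistors*, except that the bypass has only one resistor. Put $L_e=L$ for resistors and $L_e=0$ for other wires.

For each wire $e$, of half-length $\lambda_e$, choose a slope $\kappa_e\in[100^{-4d}\beta^3,\beta^3]$ such that $\kappa_e\lambda_e$ is an integer power of $100$. Require these powers to differ on wires that share a hub, and to agree on the two resistors of a path. A greedy choice, starting with the resistors, works because each wire has fewer than $4d$ neighbors.

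#### A.3.2 One wire

Fix a smooth odd function $p$ with $0\le p'\le1$ that equals $t$ on $[-1/2,1/2]$, is strictly increasing on $[-3/2,3/2]$, and equals $1$ on $[3/2,\infty)$. For an oriented wire with parameters $\lambda,\kappa,M,L_e$, put
$$
m=\lceil20M/\rho\rceil,\quad\theta=\frac{L_e}{2\lambda},\quad\tilde p=(1-\rho)p,\quad h(t)=\kappa\big(40\rho+(|t|-\theta)_+\big).
$$
In the vertical plane through the wire, with origin at its midpoint, define
$$
x_i=\lambda\big(\tilde p(i/m),h(i/m)\big),\qquad y_i=\lambda\big(p(i/m),0\big).
$$
Alice and Bob receive these points for $|i|\le2m$. We allow repeated points until A.3.5.

*Shift $s$* sends $x_i$ to $y_{i+s}$, where $y_j$ is defined for every integer $j$. For $|s|\le M+1$, it uses every interior target once. It uses $s$ more targets at the head of the wire, and $s$ fewer at the tail, than the wire supplies. Its cost is $C_e(s)=\sum_{|i|\le 2m}|x_i-y_{i+s}|$.

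**Lemma 8.** The function $C_e$ is even and convex on $|s|\le M+1$, and has the following properties.

(a) For $0\le s\le M$, we have $0\le C_e(s+1)-C_e(s)\le L_e+\beta L$. If also $s\ge\beta M$, this difference is at least $L_e-3\beta L$.

(b) Let $|s|\le M$ and $\gamma\in[C_e(s)-C_e(s-1),\,C_e(s+1)-C_e(s)]$. There is a function $u$ on the wire's targets such that:

- $u(\text{head})-u(\text{tail})=\gamma$, and the total variation of $u$ is at most $2L$;
- $u$ has Lipschitz constant below $1$, and increases toward each hub within distance $\lambda/2$ of it;
- $y_{i+s}$ minimizes $|x_i-y|-u(y)$, and the only other possible minimizer is $y_{i+s'}$, for one $s'\in\{s-1,s+1\}$ independent of $i$.

*Proof.* Evenness follows by reflection. In units of $\lambda$, set
$$
S(t,y)=\frac{y-\tilde p(t)}{h(t)},\qquad\varphi(S)=\frac S{\sqrt{1+S^2}}.
$$
The distance from $(\tilde p(t),h(t))$ to $(y,0)$ has $y$-derivative $\varphi(S(t,y))$. For $t,t_0\in[-2,2]$ and $y=p(t')$ with $|t'-t_0|\le\rho/10$, we claim that
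$$
S(t,y)-S(t_0,y)\ \text{ has the sign of }\ t_0-t.\tag{4}
$$

The number $y-\tilde p(t_0)=p(t')-p(t_0)+\rho p(t_0)$ has absolute value at most $2\rho$. It has the sign of $t_0$ when $|t_0|\ge1/8$. Thus $S_0=S(t_0,y)$ satisfies $\kappa|S_0|\le1/20$. By reflection assume $S_0\ge0$, so that $t_0>-1/8$.

Let $g=\tilde p+S_0h$. The difference in (4) equals $(g(t_0)-g(t))/h(t)$. For $t\le-1/2$,
$$
g(t)\le-(1-\rho)/2+3/20<-1/4<y=g(t_0).
$$
On $[-1/2,1/2]$, $g$ is strictly increasing. On $[1/2,2]$ it is nondecreasing, and it is strictly increasing if $S_0>0$, which holds whenever $t_0\ge1/8$. This proves (4).

For $-M-1\le s\le M$, define $u^s$ up to a constant by
$$
u^s(y_{j+1})-u^s(y_j)=|x_{j-s}-y_{j+1}|-|x_{j-s}-y_j|\quad\text{whenever }y_j\ne y_{j+1}.
$$
These increments sum to $C_e(s+1)-C_e(s)$. Each is $\lambda\int\varphi(S(t_0,y))\,dy$ over $[p(j/m),p((j+1)/m)]$, with $t_0=(j-s)/m$. Since $(M+1)/m\le\rho/10$, (4) applies.

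It shows that $|x_i-y_j|-u^s(y_j)$ decreases until $j=i+s$, is unchanged at the next step, and then increases. The changes are strict between distinct locations. It also shows that the increments of $u^s$ exceed those of $u^{s-1}$, which gives convexity.

For (b), take a convex combination of $u^{s-1}$ and $u^s$. The Lipschitz bound follows from $|\varphi|<1$. Monotonicity near the hubs follows from the sign of $y-\tilde p(t_0)$.

It remains to estimate the integrals. We have $|t_0|\ge|y|-\rho$. Hence the region $|y|\ge\theta-\rho$ contributes total variation at most
$$
6\rho\lambda+2\lambda\int_{\theta+2\rho}^1\frac{2\rho\,dy}{\kappa(y-\theta-\rho)}
=O\big(\beta^4\lambda_0\log(1/\rho)\big)\le\beta L.
$$
The remaining region contributes at most $L_e$. This proves both upper bounds.

On a resistor, let $|y|\le\theta-\rho$ and $s\ge\beta M$. Then $h(t_0)=40\kappa\rho$ and
$$
y-\tilde p(t_0)\ge s/m-\rho\theta\ge\beta\rho/22.
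$$
Thus $S\ge1/\beta$ and $\varphi(S)\ge1-\beta$. The total increment is at least $(1-\beta)(L-2\rho\lambda)-\beta L\ge L-3\beta L$. ∎

Summing (a) gives
$$
\big|C_e(s)-C_e(0)-L_e|s|\big|\le5\beta LM\qquad(|s|\le M).\tag{5}
$$

#### A.3.3 The optimal matching

Orient each edge path consistently. On the path of an edge of capacity $c_e$, give the two resistors the *biases* $c_e$ and $-c_e$. All other wires have bias zero.

We implement a bias $c$ with *spare* points at the two hubs of the resistor. A party who knows $c$ places $\bar c_e+c$ points at one hub and $\bar c_e-c$ at the other. The other party places $\bar c_e$ at each. Choose the order so that spare targets exceed spare sources by $c$ at the head and by $-c$ at the tail.

Finally put $V=\bar c_D$ spare sources at the $\mathsf 1$-end of the bypass, and $V$ spare targets at its $\mathsf 0$-end. Each party can build its sample alone. Both samples have the same public size
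$$
n\le100\textstyle\sum M/\rho\le G/(\beta\rho).
$$

Let $f$ be an integer flow of value $V$ between the ends of the bypass. Shift each wire by $f$ plus its bias, and match spare sources in place. If all shifts are within the ratings, flow conservation makes this a perfect matching.

**An optimal flow respects the ratings.** Extend each $C_e$ to all integers using its extreme slopes, and treat each edge path as one arc. Its two resistors have the same cost function and opposite biases. So every arc cost is even and convex in $f$, and there is an acyclic integer flow of minimum cost.

Convex-cost flow duality (Rockafellar, 1984) gives potentials whose difference across each arc lies between the backward and forward differences of its cost at $f$. Lemma 8(a), applied along the bypass, bounds the potential difference between source and sink by $1.1L$.

Potentials do not decrease along the flow, and every arc carrying flow lies on a source–sink path of the flow. Truncate all potentials to the interval between their source and sink values. Arcs carrying flow are unaffected. On other arcs the permitted differences form a symmetric interval, so they remain valid. All these potentials now differ by at most $1.1L$.

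Suppose a level-$j$ path other than the bypass carries more than $2\bar c_j$ units. Both of its resistors then have shifts in the direction of the flow of size at least $\bar c_j+1\ge\beta M+1$. The potential difference is at least $2(1-3\beta)L$, a contradiction.

Deleting a tree wire of level $j<D$ separates off a part of its tree that lies inside the level-$j$ box. The wire's flow is therefore at most the total flow on paths in that box. This total is at most $2(j+1)N^{C_0-1}\bar c_j\le M$. At level $D$, acyclicity gives $|f|\le V$. Thus all shifts are within the ratings.

Split each path's potential difference among its wires, keeping each within its permitted interval. Lemma 8(b) then extends the potentials to a function $u$ on all targets, with oscillation at most $10L$.

**No source prefers another wire.** Let $x$ be a source of wire $e$, or a spare source at one of its hubs. Its assigned target minimizes $|x-y|-u(y)$ over the targets on $e$, and is within distance $4\beta^3\lambda_e$ of $x$. Consider a target $y\notin e$, on a wire $e'$.

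If $|y-\pi x|\ge\lambda_e/(4B)$, then $y$ is strictly worse, because $\lambda_e/(4B)>4\beta^3\lambda_e+10L$.

Otherwise $e'$ shares a hub $b$ with $e$. The angle condition gives $|x-y|>|x-b|$ and $|y-b|\le|y-\pi x|<\lambda_{e'}/4$. By Lemma 8(b), $u(y)\le u(b)$. So $y$ is strictly worse than $b$.

Every source is therefore assigned a global minimizer of $|x-y|-u(y)$. Summing over sources proves that the matching is optimal. It also proves that every optimal matching uses only minimizers.

It follows that *every* optimal matching fixes the spare sources and is a shift of size at most $M+1$ on each wire. Indeed, at most two consecutive shifts are available on a wire. Each interior target must be taken by exactly one of two consecutive sources, which forces those sources to use the same shift. For the remaining sources, both choices are the same hub.

**The value.** Replace $C_e(s)-C_e(0)$ by $L_e|s|$. The cost of a flow becomes
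$$
L\Big(|f_{\rm bypass}|+2\sum_e\max(|f_e|,c_e)\Big),
$$
where the sum is over network edges.

Let $\mathrm{cut}$ be the minimum cut value. Counting the flow across a minimum cut shows that this cost is at least $L(V-\mathrm{cut}+2\sum c_e)$. Equality holds for an integer maximum flow, with the remainder sent through the bypass. That flow also respects the ratings. By (5),
$$
\big|nW_1(\mu,\nu)-C_*+L\cdot\mathrm{cut}\big|\le5\beta L\textstyle\sum M\le LG/4,
$$
where $C_*$ does not depend on the inputs. Switching the probe therefore changes $W_1$, in the direction opposite to the cut, by at least
$$
\frac{LG}{2n}\ge\frac{L\beta\rho}2=\frac92\varepsilon.\tag{6}
$$

#### A.3.4 The smooth map and its leaf count

Fix any shifts of size at most $M+1$. On a wire $e$ with unit direction $\mathbf e$, the source with parameter $t$ must be sent to $\pi x+\lambda\omega(t)\mathbf e$, where
$$
\omega(t)=p(t+s/m)-\tilde p(t),\qquad\|\omega\|_{C^2}=O(\rho).
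$$

Use coordinates centered at the wire's midpoint and divided by $\lambda$. Write $\bar x$ for the horizontal part and $\bar z$ for the height. Define the affine functions
$$
t_0=\frac{\langle\bar x,\mathbf e\rangle}{1-\rho},\qquad t_\pm=\pm(\theta-40\rho+\bar z/\kappa).
$$
They recover $t$ on the parts $|t|\le1/2$ and $\pm t\ge1/4$ of the source curve, respectively.

Take a smooth partition of unity $\chi_0,\chi_\pm$ on $[-2,2]$, supported in $(-1/2,1/2)$ and $\pm(1/4,3)$. Take a smooth cutoff $\psi$ that is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$. Set
$$
w_e(x)=\lambda\,\mathbf e\,\psi(\bar z)\sum_{i\in\{0,+,-\}}(\chi_i\omega)(t_i)\,\psi\big(8B|\bar x-\tilde p(t_i)\mathbf e|\big).
$$
This equals $\lambda\omega(t)\mathbf e$ at the sources of $e$.

It vanishes at all other sources. The middle term is supported horizontally within $\lambda/(8B)$ of the middle half of $e$, where no other source projects. The end terms are supported horizontally within $\lambda/(8B)$ of $e$, at heights in $\kappa_e\lambda_e[1/8,4]$. Spare sources have height zero. A source of another wire $e'$ in this horizontal region projects within $\lambda_{e'}/8$ of a shared hub. Its height thus lies in $\kappa_{e'}\lambda_{e'}[1/8,4]$, which is disjoint from the first range by the choice of slopes.

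So $T=\pi+\sum_ew_e$ induces the matching. It maps the cube into itself, since the corrections are small and supported near the center. For a level-$j$ wire,
$$
\|Dw_e\|=O(\rho B/\kappa)=o(1),\qquad
\|D^2w_e\|=O\Big(\frac{\rho B^2}{\kappa^2\lambda_j}\Big)=O(\beta B^2)\,B^{-j}.
$$
The support of $w_e$ is within $2\lambda_j$ of $e$, so each point lies in $O(1)$ supports per level. Hence $\|D^2T\|_\infty=o(1)$.

Split dyadic cubes until $\operatorname{Lip}(DT;Q)\operatorname{diam}(Q)^2\le\varepsilon$. Suppose $Q$ is split, and let $j$ be the lowest level of a support that meets it. Then $\operatorname{Lip}(DT;Q)\le B^{-j}$, so $\operatorname{diam}Q>\sqrt{\varepsilon B^j}$. The number of such cubes meeting one level-$j$ support is
$$
O\big((\lambda_j/\sqrt{\varepsilon B^j})^d+\log(1/\varepsilon)\big)\le N^{O(1)}B^{jd/2}.
$$
There are at most $N^{O(1)}B^{(d-1)(D-j)}$ wires of level $j$. Since $d/2\le d-1$,
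$$
K_{\varepsilon/8}(T)\le N^{O(1)}B^{(d-1)D}\le N^{D+O(1)}.\tag{7}
$$

#### A.3.5 Distinct points and invertibility

Alice raises the spare sources at each hub to heights $\eta_1,2\eta_1,\dots$. Bob moves his $i$th target by $i\eta_2$ in a fixed horizontal direction. Choose $\eta_1$ sufficiently small, and then $\eta_2$ sufficiently small in terms of $\eta_1$. Each sample now has distinct points.

There are finitely many inputs and permutations. We can therefore ensure, for all inputs, that $W_1$ changes by at most $\varepsilon/4$ and that every new optimal permutation was optimal before. By A.3.3, such a permutation consists of shifts.

Its map from A.3.4 still sends the raised sources to their hubs. Add disjoint horizontal bumps at the sources to reach the moved targets. Their $C^2$ norm tends to zero with $\eta_2$. Call the result $T'=\pi+w$, where $w$ is horizontal and $\|Dw\|<1$.

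The targets are distinct, so there is a smooth compactly supported function $\zeta$ on the hyperplane with $\zeta(T'x_i)=z(x_i)$ for all $i$. Define
$$
T''(x)=T'(x)+\eta_3\big(z(x)-\zeta(T'x)\big)e_d.
$$
It agrees with $T'$ on the sample. It is the composition of the diffeomorphisms $x\mapsto(T'x,z(x))$ and $(y,z)\mapsto(y,\eta_3(z-\zeta(y)))$.

For small $\eta_2,\eta_3>0$, the map $T''$ sends the cube into itself and has Hessian at most $H$ there. Using the partition behind (7), it also satisfies $K_\varepsilon(T'')\le N^{D+O(1)}$.

#### A.3.6 Conclusion of the proof

The side length of the drawing, raised to the power $d-1$, is at most
$$
N^{D+O(1)}\varepsilon^{(d-1)/2}\le N^{D+O(1)}\varepsilon^a\le N^{O(1)-C}.
$$
Choose $C=C(d)$ so large that this tends to zero and that the leaf count is at most $N^{D+C}\le\varepsilon^{-a}$. All constructed instances then lie in $\mathcal S_\varepsilon(\varepsilon^{-a})$, and $n\le G/(\beta\rho)$ is polynomial in $1/\varepsilon$.

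Given an $\varepsilon$-estimator, run it a constant number of times for each value of the probe, and take medians. By (6) and A.3.5, the two true costs differ by at least $4\varepsilon$. Comparing the medians therefore determines the sign in Proposition 2 with probability at least $2/3$. The estimator must use
$$
\Omega(N^{D-1})=\Omega\big(\varepsilon^{-a(D-1)/(D+C)}\big)
$$
bits. Since $C$ does not depend on $D$, a sufficiently large fixed $D$ makes this at least $\varepsilon^{-a+\delta}$ for all small $\varepsilon$. ∎
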